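# Learning-Augmented Online Semidefinite Programming with Optimal Dependence on Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Grigorescu, Lin, Silwal, Song, and Zhou (NeurIPS 2022) gave an $O(\frac1{1-\lambda})$-consistent and $O(\log\frac{\kappa n}{\lambda})$-robust algorithm for online covering semidefinite programs (SDPs) with $n$ variables and condition number $\kappa$. A switching argument improves the robustness to $O(\log n)$. For linear programs, Gupta and Naglorajan's row-sparsity bound removes the dependence on $n$ altogether, but to our knowledge no such result was available for SDPs.

We prove one. We define the sparsity $k\le n$ of a semidefinite constraint through the cocircuits of its rank-one factors. It equals row sparsity for linear programs and does not depend on the matrix to be covered. Our algorithm is $\frac1\lambda\ln\frac1{1-\lambda}$-consistent and $(1+o(1))\frac{\ln k}{\lambda}$-robust. If the advice is infeasible, the consistency bound grows by only $(1+o(1))\ln k$ times the cost of repairing it. These bounds are optimal, including their leading constants, for every sparsity pattern. With box constraints we obtain the same guarantees with $n$ in place of $k$. We show that this loss is necessary even when $k=2$, which separates SDPs from linear programs.

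## 1 Introduction

In an online covering problem, constraints are revealed one at a time, and an algorithm must satisfy each one by increasing its variables. With $n$ variables, the worst-case competitive ratio is $\Theta(\log n)$, both for linear programs (LPs) [BN09] and for SDPs [EKN16].

One way around this barrier is advice. Bamas, Maggiori, and Svensson [BMS20] showed how to exploit a predicted set cover without having to trust it. Grigorescu et al. [GLS+22] extended this to LPs and SDPs with fractional advice.

Another way is structure. If each linear constraint involves at most $k$ variables, the ratio is $O(\log k)$ however large $n$ is [GN14]. This does not carry over directly to SDPs, because even a very simple matrix inequality is an intersection of infinitely many dense linear inequalities. In this paper we find the notion of sparsity that governs online covering SDPs, and we determine how well it can be combined with advice.

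**Preliminaries.** A cost vector $c\in\mathbb R^n_{>0}$ and an advice vector $x'\in\mathbb R^n_{\ge0}$ are given offline. Round $i$ reveals a satisfiable constraint

$$\sum_{j=1}^n x_jA_j^{(i)}\succeq B^{(i)},\tag{1}$$

in which all matrices are symmetric positive semidefinite (PSD). The algorithm maintains a non-decreasing $x\in\mathbb R^n_{\ge0}$ that satisfies all constraints seen so far. Covering LPs are the case of $1\times1$ matrices. The SDP model of [EKN16, GLS+22] is the case in which the $A_j$ are fixed and $B^{(i)}\succeq B^{(i-1)}$. Our algorithms need neither restriction.

Let $\mathsf{OPT}$ be the offline minimum of $c^Tx$, let $\mathsf{ADV}=c^Tx'$, and let

$$\mathsf{ERR}=\min\{c^Ty: y\ge0,\ x'+y\text{ is feasible}\}$$

be the cost of repairing the advice. Then $\mathsf{ERR}\le\mathsf{OPT}\le\mathsf{ADV}+\mathsf{ERR}$. We write $H_k=\sum_{i\le k}1/i$ and $t^+=\max\{t,0\}$, and $\mathbf e_j$ is the $j$-th unit vector. Inside $O(\cdot)$, $\log k$ means $\log(k+1)$. Running time is measured in arithmetic operations on reals.

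**Definition 1.1.** An algorithm is *$C$-consistent* if $c^Tx\le C\cdot\mathsf{ADV}$ whenever $x'$ is feasible. It is *$R$-robust* if $c^Tx\le R\cdot\mathsf{OPT}$ on every input.

### 1.1 Our Contributions

**Sparsity of a semidefinite constraint.** Fix a round, and write $A_j=\sum_{e\in E_j}a_ea_e^T$ with disjoint index sets $E_j$. Any factorization will do, such as the Cholesky factorization, and our bounds refer to the one the algorithm uses. Let $E=\bigcup_jE_j$ and $W=\operatorname{span}\{a_e:e\in E\}$.

**Definition 1.2.** A nonzero $u\in W$ is *elementary* if the vectors $a_e$ orthogonal to $u$ span $W\cap u^\perp$. The *sparsity* of the constraint is

$$\max_{u\text{ elementary}}\ \bigl|\{j:u^TA_ju>0\}\bigr|.$$

The sparsity $k$ of an instance is the maximum over its rounds.

In matroid terms, this is the largest number of sets $E_j$ met by one cocircuit of $(a_e)_{e\in E}$. It is at most $n$, it is unaffected by a change of basis, and it ignores $B$. Here are some examples.

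- If the $A_j$ are diagonal, the elementary vectors lie on the coordinate axes. So $k$ is the largest number of $A_j$ that are nonzero in the same position, even if $B$ is dense. For LPs, $k$ is the row sparsity.
- A direct sum has the largest sparsity of its blocks, because each elementary vector lies in one block.
- An elementary vector is orthogonal to at least $\dim W-1$ of the $a_e$. So factorizations with $|E_j|=\operatorname{rank}A_j$ give $k\le1+\sum_j\operatorname{rank}A_j-\operatorname{rank}\sum_jA_j$.
- If the $A_j$ are the edge Laplacians of a graph, $k$ is the size of its largest bond (inclusion-minimal cut).

**Online covering semidefinite programs.** For a confidence parameter $\lambda\in(0,1)$, let

$$C(\lambda)=\frac1\lambda\ln\frac1{1-\lambda}=1+\frac\lambda2+\frac{\lambda^2}3+\cdots .$$

**Theorem 1.3 (Informal).** *Online covering SDPs of sparsity $k$ admit an efficient deterministic algorithm with*

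$$c^Tx\le\min\Bigl\{C(\lambda)\,\mathsf{ADV}+(1+o(1))\ln k\cdot\mathsf{ERR},\ \ (1+o(1))\frac{\ln k}{\lambda}\,\mathsf{OPT}\Bigr\}.$$

Here $\lambda$ is fixed and $k\to\infty$. The formal version, Theorem 3.3, gives explicit bounds for all $k$ and $\lambda$.

At $\lambda=1/2$ the algorithm is $1.39$-consistent and $O(\log k)$-robust. This one setting implies the cost bounds of [GLS+22, Theorems 2.1 and 3.1] for every value of their confidence parameter. The $O(\log k)$ ratio for SDPs appears to be new even without advice. On dense instances, where $k=n$, the gains are the optimal leading constant and the term $\mathsf{ERR}$, which replaces $\mathsf{OPT}$ in the bound of [GLS+22] for infeasible advice.

**Lower bounds.** An LP with row sparsity $k$ is hard when the adversary can choose the nonzero coefficients. The analogous statement holds for each configuration of vectors separately.

**Theorem 1.4 (Informal).** *Fix any grouped configuration $(a_e)_{e\in E}$ of sparsity $k\ge2$, and allow only constraints built from rescaled copies of it. Then every algorithm has robustness at least $H_k$, and every $C(\lambda)$-consistent algorithm has robustness at least $H_{k-1}/\lambda$.*

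The formal version is Theorem 4.1. It also rules out the more obvious definition of sparsity, which counts the matrices that touch each coordinate. For a ladder graph that count is at most three, but the rungs form a bond, so the ratio is $\Omega(\log n)$.

**Adding box constraints.** Under the additional requirement $x\le\mathbf 1$, the bounds of [EKN16, GLS+22] are logarithmic in a numerical parameter $s$. This parameter can be smaller than $n$, but no function of $n$ bounds it.

**Theorem 1.5 (Informal).** *With box constraints, Theorem 1.3 holds with $n$ in place of $k$. The resulting trade-off is asymptotically optimal already for $k=2$.*

The formal versions are Theorems 3.4 and 4.2. For LPs, in contrast, the $O(\log k)$ ratio survives box constraints.

| Paper | Problem | Consistency | Robustness |
|---|---|---|---|
| [GN14] | LP | no advice | $O(\log k)$ |
| [EKN16] | SDP | no advice | $O(\log n)$ |
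| [GLS+22] | SDP | $O(1/(1-\lambda))$ | $O(\log(\kappa n/\lambda))$ |
| [GLS+22] | SDP with box | $O(1/(1-\lambda))$ | $O(\log(s/\lambda))$ |
| Levin, in [GLS+22] | SDP | $2$ | $O(\log n)$ |
| **This work** | SDP | $C(\lambda)$ | $(1+o(1))(\ln k)/\lambda$, tight |
| **This work** | SDP with box | $C(\lambda)$ | $(1+o(1))(\ln n)/\lambda$, tight |

*Table 1: Earlier guarantees and ours.*

**Applications.** The constraints $\operatorname{diag}(x)\succeq B^{(i)}$ arise in the dual of the Max-Cut SDP and have sparsity one. We show that their optimal competitive ratio is exactly $2$. We also obtain bounds for spectral network design and experimental design.

### 1.2 Overview of Our Techniques

**Previous approaches.** The algorithms of [EKN16, GLS+22] find a violated linear inequality and process it like a row of an LP. It may happen that all such inequalities are dense. For example, $\operatorname{diag}(x)\succeq\mathbf 1\mathbf 1^T$ says that $\sum_j1/x_j\le1$. The point $\frac n2\mathbf 1$ violates this constraint, yet it satisfies every valid linear inequality on at most $n/2$ variables.

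**Harmonic certificates.** We use a distribution over sparse rows $w$, none of which needs to be a valid inequality. We require only that $\mathbb E[(w\cdot x)/(w\cdot y)]\le1$ for every feasible $y$, where $x$ is the current point.

We obtain the rows from Rockafellar's sign-preserving decomposition into elementary vectors [Roc69]. For graphs, the resulting inequality is a bound on effective resistance by a distribution over cuts, an idea due to Nash-Williams [NW59] and Berman and Konsowa [BK90].

**Showing robustness and consistency.** We average the multiplicative update of [AAA+09, BN09, GN14] over the certificate. Since the rows are not valid inequalities, we construct no dual solution. We charge the cost directly to a feasible solution through a logarithmic potential, in the spirit of [AGKP22]. Each variable is charged only over a range whose logarithmic length is about $\ln k$.

The advice acts as one more variable with its own additive growth rate. A single charging lemma then gives robustness when applied to the optimum, and consistency when applied to the cheapest repair.

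### 1.3 Additional Background and Related Work

**Learning-augmented covering.** Levin's algorithm [GLS+22, Appendix B] switches between the advice and a classical algorithm. Moving its threshold gives $(1+\lambda)$-consistency and $O((\log n)/\lambda)$-robustness for SDPs. Grigorescu, Lin, and Song [GLS24] remove $\kappa$ from the primal-dual method for linear constraints and allow convex objectives. Predicted requests and predicted duals are studied in [JSV25] and [CTT26], respectively.

The curve $(C(\lambda),1/\lambda)$ is a reparametrization of the optimal trade-off for randomized ski rental [PSK18, BMS20, WZ20]. Ski-rental trade-offs were recently obtained for online vertex cover as well [LRL26]. In other problems, algorithms with an optimal trade-off can lose their consistency under arbitrarily small prediction errors [EADL24]. The $\mathsf{ERR}$ term shows that ours does not.

**Other online SDPs.** Nikolov, Tang, and Ullman [NTU26] obtain a constant ratio for minimizing the trace of a matrix variable $X$ under arriving constraints $X\succeq bb^T$. This is the closest precedent for our case $k=1$. Averaging over sign changes turns their result into a constant ratio for the constraints $\operatorname{diag}(x)\succeq bb^T$.

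### 1.4 Organization

Section 2 gives an algorithm for any covering problem with sparse harmonic certificates. Section 3 constructs the certificates for SDPs and treats box constraints and applications. Section 4 proves the lower bounds.

## 2 Learning-Augmented Algorithms from Harmonic Certificates

In this section, round $i$ reveals a nonempty closed set $K_i\subseteq\mathbb R^n_{\ge0}$ that is also closed under increasing coordinates. A point is feasible if it lies in every $K_i$.

**Definition 2.1.** Let $x\in\mathbb R^n_{>0}$. A *$k$-sparse harmonic certificate* for $K$ at $x$ consists of finitely many rows $w^\ell\in\mathbb R^n_{\ge0}$ and weights $p_\ell>0$ summing to one. Each row has at most $k$ nonzero entries and satisfies $w^\ell\cdot x=1$. For every $y\in K$, all products $w^\ell\cdot y$ are positive and

$$\sum_\ell\frac{p_\ell}{w^\ell\cdot y}\le1.$$

Since $\min\{2,t\}\ge2-1/t$ for $t>0$, a certificate satisfies

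$$\sum_\ell p_\ell\min\{2,\,w^\ell\cdot y\}\ge1\qquad\text{for all }y\in K.\tag{2}$$

We assume an oracle that, given $x>0$, either confirms $x\in K_i$ or returns a $k$-sparse harmonic certificate for $K_i$ at $x$. The algorithm outputs $0$ for as long as $0$ is feasible. We assume that a number $\alpha\in(0,\mathsf{OPT}]$ is known once this stops being the case.

Rescaling variables preserves certificates, so we normalize to $c=\mathbf 1$ and $\mathsf{ADV}\in\{0,1\}$. Fix $\varepsilon\in(0,1/16]$ and set

$$r=\frac{1+16\varepsilon}{\lambda},\qquad \xi=\frac\varepsilon r .$$

Note that $\varepsilon\lambda/2\le\xi\le\varepsilon$.

The solution always has the form $x=\theta x'+z$. *Buying steps* increase both $\theta$ and $z$. Once slightly more than the whole advice has been bought, *repair steps* increase only $z$. A clock $T$ sets the step length.

> **Algorithm 1.**
>
> Initialize $T\leftarrow\alpha/r$, $z\leftarrow(\varepsilon T/n)\mathbf 1$, and $\theta\leftarrow0$. If $x'=0$, set $\theta\leftarrow2$ instead.
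>
> In round $i$, while the oracle returns a certificate $(p_\ell,w^\ell)$ at $x=\theta x'+z$:
>
> 1. Let $S_\ell$ be the support of $w^\ell$. Set $\bar w\leftarrow\sum_\ell p_\ell w^\ell$, $\ \beta\leftarrow\bar w\cdot x'$, and $q_j\leftarrow\sum_{\ell:\,j\in S_\ell}p_\ell/|S_\ell|$ for all $j$.
> 2. If $\theta<1+\xi$ (buying step), set $h\leftarrow\min\{\varepsilon^2T/(2n),\ \xi/r\}$, $\ \tau\leftarrow1$, and $\theta\leftarrow\theta+h(\beta\theta+r-1)$.
> 3. Otherwise (repair step), set $h\leftarrow\varepsilon^2T/(2n)$ and $\tau\leftarrow1-\beta$.
> 4. Set $z_j\leftarrow z_j+h\,(\bar w_jz_j/\tau+\varepsilon q_j+\varepsilon/n)$ for all $j$, and $T\leftarrow T+h$.

The algorithm does not need to know $k$.

**Theorem 2.2.** *Algorithm 1 maintains a non-decreasing feasible solution with*

$$c^Tx\le\min\Bigl\{C(\lambda)\,\mathsf{ADV}+(1+9\varepsilon)\ln\frac{18k}{\lambda\varepsilon^3}\cdot\mathsf{ERR},\ \ \frac{1+24\varepsilon}{\lambda}\ln\frac{6k}{\varepsilon^2}\cdot\mathsf{OPT}\Bigr\}.\tag{3}$$

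*Over all rounds, it takes $O\bigl(\varepsilon^{-2}\bigl(\frac1\lambda+n\log\frac{k\,\mathsf{OPT}}{\varepsilon\lambda\alpha}\bigr)\bigr)$ steps.*

*Proof.* Variables denote their values at the start of a step, and $\Delta$ denotes the change during that step.

We have $\sum_jq_j=1$ and $\theta\beta+\bar w\cdot z=\bar w\cdot x=1$. In a repair step $\theta\ge1+\xi$, so $\tau\ge1-\theta\beta=\bar w\cdot z$ and $\tau\ge\xi/(1+\xi)$. Thus in every step

$$\max\{\bar w\cdot z,\ 2\xi/3\}\le\tau\le1.\tag{4}$$

In particular, all increments are nonnegative. The term $\varepsilon/n$ in line 4 maintains $z_j\ge\varepsilon T/n$. Together with (4), this gives

$$\Delta z_j\le(1+2\varepsilon)h\le\varepsilon^2T/n\le\varepsilon z_j.\tag{5}$$

A buying step costs $h(\beta\theta+r-1+\bar w\cdot z+2\varepsilon)=h(r+2\varepsilon)$. A repair step costs at most $h(1+2\varepsilon)$. Let $T_{\rm buy}$ and $T_{\rm rep}$ be the sums of $h$ over the two kinds of steps. Including the initial cost $\xi\alpha$, we get

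$$c^Tx\le\xi\,\mathsf{OPT}+(r+2\varepsilon)T_{\rm buy}+(1+2\varepsilon)T_{\rm rep}.\tag{6}$$

For $y\ge0$ and $L\ge1$, define the progress of a step as

$$\Gamma(y,L)=\sum_\ell p_\ell\min\{L,\ w^\ell\cdot y/\tau\}.$$

**Lemma 2.3.** *For every $y\ge0$ and $L\ge1$, every finite initial sequence of steps satisfies*

$$\sum_{\rm steps}h\,\bigl(\Gamma(y,L)-\varepsilon\bigr)^+\le(1+\varepsilon)\ln\frac{3Lk}{\varepsilon^2}\cdot c^Ty.$$

*Proof of Lemma 2.3.* In a given step, call $j$ *small* if $z_j<\varepsilon y_j/(Lk)$, *large* if $z_j>y_j/\varepsilon$, and *medium* otherwise.

The rows whose support contains $j$ have total weight at most $kq_j$. So the rows containing a small index contribute at most $Lk\sum_{j\text{ small}}q_j$ to $\Gamma(y,L)$. In the other rows, bound the minimum by $w^\ell\cdot y/\tau$. Large indices then contribute at most $\varepsilon\,\bar w\cdot z/\tau\le\varepsilon$, by (4). Hence

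$$\bigl(\Gamma(y,L)-\varepsilon\bigr)^+\le Lk\sum_{j\text{ small}}q_j+\sum_{j\text{ medium}}\frac{\bar w_jy_j}{\tau}.$$

Line 4 gives $hq_j\le\Delta z_j/\varepsilon$ and $h\bar w_j/\tau\le\Delta z_j/z_j$. By (5) and $\ln(1+t)\ge t/(1+t)$, we have $\Delta z_j/z_j\le(1+\varepsilon)\Delta\ln z_j$. Therefore

$$h\bigl(\Gamma(y,L)-\varepsilon\bigr)^+\le\frac{Lk}{\varepsilon}\sum_{j\text{ small}}\Delta z_j+(1+\varepsilon)\sum_{j\text{ medium}}y_j\,\Delta\ln z_j.$$

Now fix $j$ and sum over the steps, using (5) and the monotonicity of $z_j$. The steps in which $j$ is small raise $z_j$ by at most $(1+\varepsilon)\varepsilon y_j/(Lk)$ in total. The steps in which $j$ is medium raise $\ln z_j$ by at most $\ln((1+\varepsilon)Lk/\varepsilon^2)$ in total. So $j$ is charged at most

$$(1+\varepsilon)\,y_j\Bigl(1+\ln\frac{(1+\varepsilon)Lk}{\varepsilon^2}\Bigr).$$

The lemma follows from $1+\ln(1+\varepsilon)\le\ln3$. ∎

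**Robustness.** Let $y$ be optimal. By (2) and $\tau\le1$, every step has $\Gamma(y,2)\ge1$. Lemma 2.3 yields

$$T_{\rm buy}+T_{\rm rep}\le\frac{1+\varepsilon}{1-\varepsilon}\ln\frac{6k}{\varepsilon^2}\cdot\mathsf{OPT}.\tag{7}$$

Every step has $h\ge\min\{\varepsilon^2\alpha/(2nr),\xi/r\}$. So each loop terminates, and it does so with $x\in K_i$. Earlier constraints stay satisfied by monotonicity.

Substitute (7) into (6), using $r+2\varepsilon\le(1+18\varepsilon)/\lambda$ and $\xi\le\varepsilon$. The second bound in (3) follows because $(1+19\varepsilon)\frac{1+\varepsilon}{1-\varepsilon}\le1+24\varepsilon$.

**Consistency.** Let $y\ge0$ have cost $\mathsf{ERR}$ and make $x'+y$ feasible. By (2),

$$\sum_\ell p_\ell\min\{2,w^\ell\cdot y\}\ge\sum_\ell p_\ell\min\{2,w^\ell\cdot(x'+y)\}-\beta\ge1-\beta.$$

Take $L=3/\xi$. Then $L\tau\ge2$ by (4), so $\Gamma(y,L)\ge(1-\beta)/\tau$. The right side equals $1-\beta$ in a buying step and $1$ in a repair step. With

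$$D=\sum_{\text{buying steps}}h\,(1-\beta-\varepsilon)^+,$$

Lemma 2.3 and $\xi\ge\varepsilon\lambda/2$ give

$$D+(1-\varepsilon)T_{\rm rep}\le(1+\varepsilon)\ln\frac{18k}{\lambda\varepsilon^3}\cdot\mathsf{ERR}.\tag{8}$$

Suppose first that $\mathsf{ADV}=1$. A buying step has $\Delta\theta\le hr\le\xi$, so $\theta\le1+2\xi$ throughout. In such a step,

$$\frac{\Delta\theta}{\theta+r-1}\ge h\nu,\qquad\text{where }\ \nu=1-(1-\beta)^+\frac{\theta}{\theta+r-1}\in[0,1].$$

Also $\theta/(\theta+r-1)\le(1+\varepsilon)/r$, because $\theta<1+\xi$. Using $\ln(1+h\nu)\ge h\nu-h^2/2$ and $rh\le\varepsilon$, we obtain

$$\begin{aligned}
r\,\Delta\ln(\theta+r-1)&\ge h\bigl(r-(1+\varepsilon)(1-\beta)^+-\varepsilon/2\bigr)\\
&\ge h(r-2\varepsilon)-(1+\varepsilon)\,h\,(1-\beta-\varepsilon)^+ .
\end{aligned}$$

Let $\Lambda=\ln\frac r{r-1}$. Since $\Lambda\ge1/r$, we have $\xi\le\varepsilon\Lambda$. Over all buying steps, the left side sums to at most

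$$r\ln\frac{r+2\xi}{r-1}\le r\Lambda+2\xi\le(r+2\varepsilon)\Lambda.$$

Therefore

$$(r-2\varepsilon)T_{\rm buy}\le(r+2\varepsilon)\Lambda+(1+\varepsilon)D.$$

Because $r-2\varepsilon\ge1$ and $\varepsilon\le1/16$,

$$\frac{(r+2\varepsilon)^2}{r-2\varepsilon}=r+6\varepsilon+\frac{16\varepsilon^2}{r-2\varepsilon}\le r+7\varepsilon,\qquad \frac{r+2\varepsilon}{r-2\varepsilon}(1+\varepsilon)\le1+6\varepsilon.$$

Moreover, $\xi\,\mathsf{OPT}\le\varepsilon\Lambda\,\mathsf{ADV}+\varepsilon\,\mathsf{ERR}$ and $1+2\varepsilon\le(1+6\varepsilon)(1-\varepsilon)$. So (6) gives

$$c^Tx\le(r+8\varepsilon)\Lambda\,\mathsf{ADV}+\varepsilon\,\mathsf{ERR}+(1+6\varepsilon)\bigl(D+(1-\varepsilon)T_{\rm rep}\bigr).\tag{9}$$

If $\mathsf{ADV}=0$, there are no buying steps, and (9) follows directly from (6).

By (8), the last two terms of (9) sum to at most $(1+9\varepsilon)\ln\frac{18k}{\lambda\varepsilon^3}\cdot\mathsf{ERR}$. For the first term, expand $\Lambda=\sum_{i\ge1}r^{-i}/i$ and use $1/i\le2/(i+1)$:

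$$(r+8\varepsilon)\Lambda\le1+\sum_{i\ge1}\frac{(1+16\varepsilon)r^{-i}}{i+1}\le1+\sum_{i\ge1}\frac{\lambda^i}{i+1}=C(\lambda).$$

This proves the first bound in (3).

**Bounding the number of steps.** A step with $h=\varepsilon^2T/(2n)$ multiplies $T$ by $1+\varepsilon^2/(2n)$. The clock starts at $\alpha/r$, and (7) bounds its total increase. So there are $O(\frac n{\varepsilon^2}\log\frac{k\,\mathsf{OPT}}{\varepsilon\lambda\alpha})$ such steps.

Every other step is a buying step with $h=\xi/r$. It raises $\theta$ by at least $\xi(r-1)/r\ge8\varepsilon\xi\ge4\varepsilon^2\lambda$, so there are $O(1/(\varepsilon^2\lambda))$ of these. ∎

## 3 Learning-Augmented Algorithms for Covering Semidefinite Programs

Fix one constraint (1) and drop the index $i$. Write $M(y)=\sum_jy_jA_j$ and $K=\{y\ge0:M(y)\succeq B\}$. Say that $f\in W$ *conforms* to $u\in W$ if $(a_e^Tf)(a_e^Tu)>0$ whenever $a_e^Tf\ne0$.

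The next lemma is due to Rockafellar [Roc69]. We include its proof because we need it in algorithmic form.

**Lemma 3.1.** *Every nonzero $u\in W$ is a sum of at most $|E|$ elementary vectors that conform to $u$. They can be found in polynomial time.*

*Proof.* Start with $f=u$. If $f$ is not elementary, some nonzero $f'\in W$ that is not parallel to $f$ is orthogonal to every $a_e$ with $a_e^Tf=0$. Since $f'\in W$, at least one product $a_e^Tf'$ is nonzero. Replace $f$ by $f+tf'$, where $t$ has the least absolute value that makes one more product $a_e^Tf$ vanish. The new $f$ is nonzero and conforms to $u$. After at most $|E|$ such moves, $f$ is elementary.

Subtract from $u$ the largest multiple of $f$ that reverses the sign of no product $a_e^Tu$. The remainder conforms to $u$ and has fewer nonzero products. Recurse on it. ∎

**Lemma 3.2.** *Suppose the constraint has sparsity at most $k$. Given $x>0$, we can in polynomial time either confirm $x\in K$ or find a $k$-sparse harmonic certificate for $K$ at $x$.*

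*Proof.* Let $M=M(x)$. Symmetric Gaussian elimination either confirms $M\succeq B$ or finds $v$ with $v^TMv<v^TBv$. In the second case, set $\sigma=v^TBv>0$ and $b=Bv$.

The range of $M$ is $W$, because $x>0$. The range of $B$ lies in $W$, because $K\ne\emptyset$. So we can solve $Mu=b$ with $u\in W$. Let $Z=u^TMu$. By Cauchy–Schwarz,

$$\sigma^2=(v^TMu)^2\le(v^TMv)\,Z\le\sigma Z,$$

so $Z\ge\sigma>0$. For every $y\in K$ and every vector $f$, Cauchy–Schwarz now gives

$$(b^Tf)^2=(v^TBf)^2\le\sigma\,f^TBf\le Z\,f^TM(y)f.\tag{10}$$

Decompose $u=\sum_\ell u^\ell$ by Lemma 3.1. Write $g_e=a_e^Tu$ and $g_e^\ell=a_e^Tu^\ell$, and define

$$\omega_j^\ell=(u^\ell)^TA_ju=\sum_{e\in E_j}g_e^\ell g_e .$$

Since $u^\ell$ conforms to $u$, we have $\omega^\ell_j\ge0$, with strict inequality exactly when $(u^\ell)^TA_ju^\ell>0$. Since $u^\ell$ is elementary, $\omega^\ell$ has between $1$ and $k$ nonzero entries. Furthermore,

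$$\omega^\ell\cdot x=(u^\ell)^TMu=b^Tu^\ell,\qquad\sum_\ell\omega^\ell\cdot x=Z.$$

Set $p_\ell=(\omega^\ell\cdot x)/Z$ and $w^\ell=\omega^\ell/(\omega^\ell\cdot x)$. It remains to check the condition on $y\in K$.

Take arbitrary reals $t_\ell$ and let $f=\sum_\ell t_\ell u^\ell$. Then $b^Tf=Z\sum_\ell p_\ell t_\ell$. For each $e$, the nonzero numbers among the $g_e^\ell$ have the same sign and sum to $g_e$. Hence

$$(a_e^Tf)^2=\Bigl(\sum_\ell t_\ell g_e^\ell\Bigr)^2\le\Bigl(\sum_\ell t_\ell^2|g_e^\ell|\Bigr)\Bigl(\sum_\ell|g_e^\ell|\Bigr)=\sum_\ell t_\ell^2\,g_e^\ell g_e .$$

Multiplying by $y_j$ for $e\in E_j$ and summing gives $f^TM(y)f\le Z\sum_\ell p_\ell t_\ell^2\,(w^\ell\cdot y)$. By (10),

$$\Bigl(\sum_\ell p_\ell t_\ell\Bigr)^2\le\sum_\ell p_\ell t_\ell^2\,(w^\ell\cdot y).$$

Taking $t=\mathbf e_\ell$ shows that $w^\ell\cdot y>0$. Taking $t_\ell=1/(w^\ell\cdot y)$ for all $\ell$ shows that $Q=\sum_\ell p_\ell/(w^\ell\cdot y)$ satisfies $Q^2\le Q$. So $Q\le1$. ∎

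We can now state the formal version of Theorem 1.3.

**Theorem 3.3.** *Let $\lambda\in(0,1)$ and $\varepsilon\in(0,1/16]$. There is a deterministic algorithm for learning-augmented online covering SDPs that satisfies (3) on every instance of sparsity $k$. It makes $O\bigl(\varepsilon^{-2}\bigl(\frac1\lambda+n\log\frac{k\,\mathsf{OPT}}{\varepsilon\lambda\alpha}\bigr)\bigr)$ updates, each in polynomial time. Here*

$$\alpha=\min_{j:A_j\ne0}\frac{c_j\operatorname{tr}B}{\operatorname{tr}A_j}$$

*is computed from the first constraint with $B\ne0$.*

*Proof.* Taking traces in that constraint shows $0<\alpha\le\mathsf{OPT}$. Apply Theorem 2.2 with the oracle of Lemma 3.2. ∎

For large $k$, the choice $\varepsilon=1/\ln k$ gives robustness $(\ln k+2\ln\ln k+O(1))/\lambda$, uniformly in $\lambda$.

### 3.1 Adding Box Constraints

Now feasibility also requires $x\le\mathbf 1$. We assume that the instance is feasible and that $x'\in[0,1]^n$.

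**Theorem 3.4.** *With box constraints, Theorem 3.3 holds with $k$ replaced by the largest number of nonzero matrices $A_j^{(i)}$ in one round. This number is at most $n$, and for LPs it is the row sparsity.*

*Proof.* For $y\ge0$, let $\tilde y=\min\{y,\mathbf 1\}$ coordinatewise. Run Algorithm 1 on the sets

$$K_i=\{y\ge0:\tilde y\text{ satisfies constraint }i\},$$

and output $\tilde x$. These sets meet the assumptions of Section 2, and they have the same $\mathsf{OPT}$ and $\mathsf{ERR}$ as the box-constrained problem.

For the oracle we drop the saturated variables, as in [BN09, GN14]. Given $x>0$ outside $K_i$, find $v$ with $v^TM(\tilde x)v<v^TBv$. Set $\omega_j=v^TA_jv$ if $x_j<1$, and $\omega_j=0$ otherwise. Every $y\in K_i$ satisfies

$$\sum_j(v^TA_jv)(\tilde y_j-\tilde x_j)>0,$$

and the terms with $x_j\ge1$ are nonpositive. Hence $\omega\cdot y\ge\omega\cdot\tilde y>\omega\cdot x$. In particular $\omega\ne0$, and the single row $\omega/(\omega\cdot x)$ is a harmonic certificate of the required sparsity. ∎

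### 3.2 Applications

#### 3.2.1 Online diagonal domination

The constraints $\operatorname{diag}(x)\succeq B^{(i)}$ have $A_j=\mathbf e_j\mathbf e_j^T$, so $k=1$. For LPs of sparsity one the competitive ratio is $1$, but for SDPs it is $2$.

**Theorem 3.5.** *With $x'=0$, Algorithm 1 is $(2+O(\varepsilon))$-competitive on SDPs of sparsity one. No constant ratio below $2$ is achievable, even for the constraints $\operatorname{diag}(x)\succeq B^{(i)}$.*

*Proof.* Here $x=z$ and $\tau=1$, and every row has the form $\mathbf e_j/z_j$. So $\bar w_jz_j=q_j$ and $\Delta z_j\ge hq_j$. Let $y$ be optimal. The certificate says that $q$ is supported on $\{j:y_j>0\}$ and that $\sum_{j:y_j>0}q_jz_j/y_j\le1$. Thus

$$h\le h\sum_{j:y_j>0}q_j\Bigl(2-\frac{z_j}{y_j}\Bigr)\le\sum_{j:y_j>0}\Delta z_j\Bigl(2-\frac{z_j}{y_j}\Bigr)^+ .$$

By (5), the terms for a fixed $j$ sum over all steps to at most

$$\int_0^\infty\Bigl(2-\frac{t}{(1+\varepsilon)y_j}\Bigr)^+dt=2(1+\varepsilon)y_j.$$

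So $T_{\rm rep}\le2(1+\varepsilon)\mathsf{OPT}$, and (6) gives the upper bound.

For the lower bound, take $c=\mathbf 1$ and $S_n=[n]$. For $m=n,\dots,1$, present the constraint

$$\operatorname{diag}(x)\succeq\frac{2}{m(m+1)}\mathbf 1_{S_m}\mathbf 1_{S_m}^T.$$

After the algorithm responds, let $j_m$ index its largest variable in $S_m$, and set $S_{m-1}=S_m\setminus\{j_m\}$. Testing the constraint on $\mathbf 1_{S_m}$ gives $x_{j_m}\ge2/(m+1)$.

The vector with $y_{j_m}=1/m$ has $\sum_{j\in S_m}1/y_j=m(m+1)/2$ for every $m$, so it is feasible by Cauchy–Schwarz. The ratio is therefore at least $2(H_{n+1}-1)/H_n$, which tends to $2$. ∎

#### 3.2.2 Online spectral network design and experimental design

Let $A_j=a_ja_j^T$ for fixed vectors $a_1,\dots,a_n$. If these are the signed incidence vectors of the edges of a graph, then $x$ assigns conductances to the edges. The constraint

$$M(x)\succeq\rho^{-1}(\mathbf e_u-\mathbf e_v)(\mathbf e_u-\mathbf e_v)^T$$

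says that the effective resistance between $u$ and $v$ is at most $\rho$. Theorem 3.3 applies with $k$ equal to the size of the largest bond. For example, the competitive ratio is constant on cactus graphs.

If instead the $a_j$ are experiments spanning $\mathbb R^d$, then $M(x)$ is the information matrix, and Theorem 3.3 applies with $k\le n-d+1$.

## 4 Lower Bounds

A *pattern* $P$ is a family of vectors $(a_e)_{e\in E}$ with a partition of $E$ into groups. A *$P$-constraint* is formed by assigning the groups to distinct variables, multiplying each $a_e$ by a nonnegative scalar, and choosing any PSD right-hand side that can be covered.

If $P$ has sparsity $k$, every $P$-constraint has sparsity at most $k$. Positive scalars change nothing. If some vectors are deleted and the rest span $W'$, then any hyperplane of $W'$ spanned by remaining vectors is the intersection of $W'$ with a hyperplane of $W$ spanned by original vectors. To see this, add vectors that complete a basis of $W'$ to one of $W$.

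**Theorem 4.1.** *Let $P$ be any pattern of sparsity $k\ge2$, and let $\lambda\in(0,1)$. If an algorithm is $R$-robust on instances made of $P$-constraints, then $R\ge H_k$. If it is also $C(\lambda)$-consistent, then $R\ge H_{k-1}/\lambda$.*

**Theorem 4.2.** *Consider box-constrained instances with $n$ variables, diagonal matrices $A_j^{(i)}$, and sparsity $2$. Every $R$-robust algorithm has $R\ge H_{n-1}$. If it is also $C(\lambda)$-consistent for a fixed $\lambda\in(0,1)$, then $R\ge(1-o(1))(\ln n)/\lambda$.*

The first bound in each theorem holds with $x'=0$, where $\mathsf{ERR}=\mathsf{OPT}$. So the coefficient of $\mathsf{ERR}$ in our upper bounds is also asymptotically optimal.

All lower bounds in this paper extend to randomized algorithms. Since the feasible sets are convex, such an algorithm can be replaced by its expected output.

They also hold, with the same sparsity, in the model of [EKN16, GLS+22]. Each adversary draws its constraints from a finite list. Let $A_j$ be the direct sum of the corresponding matrices over that list, and let $B^{(i)}$ contain the right-hand sides of the blocks requested so far.

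We start with *set cover rows* $\sum_{j\in S}x_j\ge1$, where $1\le|S|\le k$. Part (a) below is the classical harmonic lower bound (see [BN09]). Part (b) combines it with the ski-rental argument of [BMS20, WZ20].

**Lemma 4.3.** *The following hold for set cover rows, even if robustness is measured against the best $0/1$ solution.*

*(a) On $k$ variables of unit cost, every algorithm has robustness at least $H_k$.*

*(b) For $0<\lambda<\mu<1$, there are an integer $m$ and a number $C'>C(\lambda)$ with the following property. For every $k\ge2$, there are costs on $m(k-1)+1$ variables and $0/1$ advice for which no algorithm is both $C'$-consistent and $(H_{k-1}/\mu)$-robust.*

*Proof.* (a) Start with $S=[k]$. Repeatedly present the row for $S$, and then delete from $S$ the algorithm's largest variable, which is at least $1/|S|$. The algorithm pays at least $H_k$, while the last variable covers all rows.

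(b) Let $r=1/\mu$, $\Lambda=\ln\frac r{r-1}$, and $\delta=\Lambda/m$, where $m>\Lambda$. Variable $x_0$ has cost $1$, and the advice is $\mathbf e_0$. The other variables form $m$ blocks of size $k-1$, and each has cost $\delta/H_{k-1}$.

In phase $t$, run the adversary of (a) on block $t$, with $x_0$ added to every row. Let $\theta_t=\min\{1,x_0\}$ at the end of this phase. The algorithm pays at least $\delta(1-\theta_t)$ on block $t$. One variable per block covers all rows so far, so robustness forces

$$\theta_t+\delta\sum_{i\le t}(1-\theta_i)\le rt\delta.$$

Put $\phi_t=r-1+\delta\sum_{i\le t}(\theta_i+r-1)$. The inequality says that $\theta_t+r-1\le\phi_t$, so $\phi_t-\phi_{t-1}\le\delta\phi_t$. Hence $\phi_m\le(r-1)(1-\Lambda/m)^{-m}$.

Finally, present the row $x_0\ge1$. The advice is feasible and costs $1$. The algorithm has paid at least

$$1+\delta\sum_{i\le m}(1-\theta_i)=r\Lambda+r-\phi_m\ge r\Lambda+r-(r-1)(1-\Lambda/m)^{-m}.$$

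The right side does not depend on $k$. As $m\to\infty$, it tends to $r\Lambda=C(\mu)>C(\lambda)$. ∎

Say that a class of constraints *simulates* set cover rows if the following holds for all costs and every $\zeta>0$. After adding auxiliary variables of positive cost, one can assign to each row $S$ a constraint $K_S$ from the class so that:

1. Every $x\in K_S$ has $(1+\zeta)\sum_{j\in S}x_j\ge1$.
2. For every nonzero $0/1$ vector $y$, some $\hat y$ of cost at most $(1+\zeta)c^Ty$ lies in $K_S$ for all rows $S$ that $y$ covers.

An algorithm for such a class gives one for set cover. Feed it the constraints $K_S$, with advice $0$ in case (a) and $\hat{\mathbf e}_0$ in case (b), and multiply its output by $1+\zeta$. Consistency and robustness against $0/1$ solutions each lose a factor of at most $(1+\zeta)^2$.

Letting $\zeta\to0$, Lemma 4.3(a) gives $R\ge H_k$ for the class. Lemma 4.3(b) gives $R\ge H_{k-1}/\mu$ for every $C(\lambda)$-consistent algorithm and every $\mu\in(\lambda,1)$.

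*Proof of Theorem 4.1.* It suffices to show that $P$-constraints simulate rows of size at most $k$, and then let $\mu\downarrow\lambda$.

Let $u$ be an elementary unit vector for which $k$ groups contain a vector not orthogonal to $u$. Given $S$, assign $|S|$ of these groups to the variables in $S$, and all other groups to auxiliary variables. Scale the vectors not orthogonal to $u$ so that $u^TA_ju$ equals $1$ for $j\in S$ and $0$ otherwise. Multiply the vectors orthogonal to $u$ by $\sqrt N$, and let $B=uu^T$. Testing the constraint on $u$ gives property 1.

For property 2, pad $y$ with zeros on the auxiliary variables. Let $\hat y=y+\zeta'\mathbf 1$, with $\zeta'>0$ small enough to meet the cost bound. If $y$ covers $S$, then

$$M(\hat y)-uu^T=Q_0+NQ_1,$$

where $Q_0$ and $Q_1$ are symmetric, have range in $W$, and do not depend on $N$. We have $u^TQ_0u=\sum_{j\in S}\hat y_j-1>0$ and $Q_1u=0$. Moreover, $Q_1$ is positive definite on $W\cap u^\perp$, because $u$ is elementary and $\hat y>0$.

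Taking the Schur complement of the entry $u^TQ_0u$ shows that $Q_0+NQ_1\succeq0$ for all large $N$. There are finitely many pairs $(S,y)$, so one value of $N$ works for all of them. ∎

*Proof of Theorem 4.2.* We simulate rows of any size with one auxiliary variable $x_*$ of sufficiently small cost. Let $K_S$ consist of the points of the box with

$$\operatorname{diag}(Nx_*+x_j)_{j\in S}\succeq\frac1{b_S}\mathbf 1\mathbf 1^T,\qquad b_S=\frac{|S|-1}N+\frac1{N+1}.$$

This constraint has sparsity $2$ and is equivalent to $\sum_{j\in S}1/(Nx_*+x_j)\le b_S$. Extending $y$ by $x_*=1$ gives property 2.

Conversely, let $x\in K_S$. Since $x_*\le1$, we have $\sum_{j\in S}1/(N+x_j)\le b_S$. This rearranges to

$$\sum_{j\in S}\frac{x_j}{N+x_j}\ge\frac1{N+1}.$$

Hence $\sum_{j\in S}x_j\ge N/(N+1)$, which gives property 1 once $N\ge1/\zeta$.

Lemma 4.3(a) with $k=n-1$ now gives $R\ge H_{n-1}$. For fixed $\mu\in(\lambda,1)$, Lemma 4.3(b) with $k-1=\lfloor(n-2)/m\rfloor$ gives $R\ge(\ln n-O_{\lambda,\mu}(1))/\mu$. Since $\mu$ can be arbitrarily close to $\lambda$, the theorem follows. ∎

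## 5 Conclusion

Cocircuit sparsity governs online covering SDPs in the way that row sparsity governs online covering LPs. For every pattern of sparsity $k$, the best robustness compatible with consistency $C(\lambda)$ is $(1+o(1))(\ln k)/\lambda$. Our algorithm attains it while paying for infeasible advice only in proportion to the cost of repair.

Three questions remain open.

- Without advice, the optimal ratio is $2$ at $k=1$, and for large $k$ it lies between $H_k$ and $\ln k+2\ln\ln k+O(1)$. What is its exact value?
- For matrices of rank above one, sparsity depends on the factorization. Can an efficient algorithm match the best factorization without being given it?
- With box constraints, bounded sparsity is not enough. Which structural conditions allow a ratio of $o(\log n)$?
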